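\documentclass[12pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{Lemma}[theorem]{Lemma}
\newtheorem{Cor}[theorem]{Corollary}
\newtheorem{Prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{Rem}[theorem]{Remark}
\newtheorem{exa}[theorem]{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Cl}{\mathrm{Cl}}
\newcommand{\Car}{\mathcal{C}^d_{\mathrm{ar}}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}
\title[Dependence surviving conditioning in Archimedean copulas]{On sharp bounds for the dependence that survives conditioning in multivariate Archimedean copulas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask how much dependence can be left in a $d$-dimensional Archimedean copula once $\ell$ coordinates, $1\le\ell\le d-2$, have been fixed. A single conditional copula can be arbitrarily close to comonotonicity. We prove that nevertheless, for every generator, the conditional Kendall's tau of two remaining coordinates has mean less than $1/(2\ell+1)$, and their conditional Spearman's rho has mean less than Spearman's rho of the Clayton copula with parameter $1/\ell$. Both bounds are best possible, and a sequence of Archimedean copulas approaches either of them if, and only if, its conditional copulas converge in mean to this Clayton copula. The key fact is that both coefficients are strictly concave in the generator. Moreover, we find the exact exponential rate at which the worst-case probability of a conditional tau or rho close to one vanishes. For the conditional dependence measure $\zeta_1^{\mathbf x}$ the Clayton bound is shown to fail, and for conditionally increasing Archimedean copulas we replace it by a dimension-free bound of the optimal order $\ell^{-1/2}$.
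\end{abstract}

\maketitle

\section{Introduction}

Archimedean copulas are among the few dependence models whose conditional structure is explicit. Mesfioui and Quessy \cite{MQ} showed that their conditional copulas are again Archimedean. Kasper \cite{Kasper} derived all Markov kernels for general $d$-monotone generators, observed that the generator is the mean of the conditional generators, and proposed a conditional version $\zeta_1^{\mathbf x}$ of the dependence measure from \cite{GJT} as a companion to the conditional Kendall's tau and Spearman's rho. Before such quantities are estimated within an Archimedean model, one would like to know which values the model allows. How much dependence can survive conditioning on $\ell$ coordinates?

The classical families suggest an answer. Conditioning turns the Clayton parameter $\theta$ into $\theta/(1+\ell\theta)<1/\ell$, and in \cite{MQ} a Clayton copula, rather than the comonotonicity copula $M$, is put forward as the extremal conditional copula. Referring to that work, the survey \cite[Section 3.1.2]{Nagler} states that the conditional Kendall's tau of an Archimedean copula is at most $1/3$. This holds for the trivariate Clayton, Frank and Ali--Mikhail--Haq families. It does not hold in general: already in the Gumbel family the conditional tau can be arbitrarily close to $1$ (Example~\ref{ex:gumbel}). Averages of conditional copulas and of conditional association measures are studied in \cite{GOV,SK}, and \cite{JV} transfers bounds from the conditional copulas to their average. Since no nontrivial upper bound holds for the individual conditional copulas, these results do not answer the question, and to our knowledge no nontrivial upper bound valid for all generators has been established.

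In this paper we prove that the Clayton bound is correct \emph{on average}, for every Archimedean copula and without any regularity assumption. Given one coordinate, the mean conditional Kendall's tau is less than $1/3$ and the mean conditional Spearman's rho is less than $4\pi^2-39\approx0.478$. We determine the exact range of both means for all $d$ and $\ell$, show that they strictly decrease in $\ell$ except under independence, and characterize the sequences that approach the upper bound. The proofs combine two facts. After a random rescaling, the conditional generators of every Archimedean copula have the same mean, which is a direct consequence of the radial representation in \cite{MN}. And tau and rho are strictly concave in the generator. For tau this can be read off a classical formula. For rho we express the coefficient through the probability that three independent lengths form a triangle and apply the argument behind P\'olya's criterion \cite{Polya}. The bounds do not come from an ordering of copulas: at every interior point of the unit square the mean conditional copula can exceed the Clayton copula.

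We then show that strong conditional dependence is exponentially rare. Over all $d$-dimensional Archimedean copulas, the supremum of the probability that the conditional tau is at least $1-\delta$ equals
\[
\exp\Big(-\frac{4\ell(d-\ell)}{d-1}\cdot\frac{1+o(1)}{\delta}\Big),\qquad\delta\downarrow0,
\]
and there is an analogous formula for rho. For $\zeta_1^{\mathbf x}$ the Clayton copula turns out not to be extremal, but under conditional increasingness the mean of $\zeta_1^{\mathbf x}$ is less than $\sqrt{3/(4\ell)}$ in every dimension. The general principle that conditioning on a few coordinates leaves little pairwise dependence is known for variables with finitely many values, see, e.g., \cite{RT}. There it rests on the finiteness of the entropy and gives bounds that grow with the number of values.

Section~\ref{sec:prelim} fixes the notation and Section~\ref{sec:concave} proves concavity. The sharp bounds are derived in Section~\ref{sec:bounds} and the extremal sequences in Section~\ref{sec:conv}. Section~\ref{sec:tail} treats the probability of strong conditional dependence and Section~\ref{sec:zeta} the measure $\zeta_1^{\mathbf x}$. Two auxiliary inequalities and the construction of the counterexamples are placed in the appendices.

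\section{Notation and preliminaries}\label{sec:prelim}

We write $\Psi_d$ for the set of $d$-monotone Archimedean generators and $\Psi_\infty=\bigcap_d\Psi_d$ for the completely monotone ones. By \cite[Theorem 2.2]{MN}, the class $\Car$ of $d$-dimensional Archimedean copulas consists of the functions
\[
C_\psi(\mathbf u)=\psi(\varphi(u_1)+\dots+\varphi(u_d)),\qquad\psi\in\Psi_d,
\]
where $\varphi$ is the pseudoinverse of $\psi$. Generators need not be strict. We do not normalize them, so $\psi$ and $\psi(c\,\cdot)$ generate the same copula for each $c>0$. The set $\Psi_2$ is convex and consists of the survival functions of the non-increasing probability densities on $(0,\infty)$. We call $f=-\psi'$ the \emph{density of $\psi$}. Substituting $u_i=\psi(z_i)$ and using that copulas are Lipschitz gives, for the uniform metric $d_\infty$,
\begin{equation}\label{eq:lip}
d_\infty(C_\psi,C_\chi)\le(d+1)\|\psi-\chi\|_\infty,\qquad\psi,\chi\in\Psi_d.
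\end{equation}

The letter $\kappa$ stands for either Kendall's $\tau$ or Spearman's $\rho$. Both are Lipschitz with respect to $d_\infty$. By $\kappa(\psi)=\kappa(C_\psi)$ we always mean the common value for the \emph{bivariate} marginals of $C_\psi$. Background on these coefficients can be found in \cite{Nelsen}.

Let $\mathbf U\sim C=C_\psi\in\Car$, and put $Z_i=\varphi(U_i)$, $S_k=Z_1+\dots+Z_k$ and $S_0=0$. By \cite[Theorem 3.1]{MN} we may assume that
\begin{equation}\label{eq:radial}
(Z_1,\dots,Z_d)=R\,\frac{(E_1,\dots,E_d)}{E_1+\dots+E_d},
\end{equation}
where $R>0,E_1,\dots,E_d$ are independent and the $E_i$ are standard exponential. If $\psi\in\Psi_\infty$, then $\psi(z)=\E e^{-\Theta z}$ for some $\Theta>0$, and one can take $Z_i=E_i/\Theta$ with $\Theta$ independent of the $E_i$.

For $0\le k\le d-1$ set $g_k=(-1)^k\psi^{(k)}$, using the right derivative if $k=d-1$. For $k\geq1$ the vector $(Z_1,\dots,Z_k)$ has density $g_k(z_1+\dots+z_k)$. In these coordinates the formula for the Markov kernels (\cite[Theorem 3.1]{Kasper}, and \cite{KDT} for $k=d-1$) reads
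\begin{equation}\label{eq:kernel}
\PP(Z_j>z_j\text{ for all }j>k\mid Z_1,\dots,Z_k)=\psi_{[k]}\Big(\sum_{j>k}z_j\Big),\qquad
\psi_{[k]}(z):=\frac{g_k(S_k+z)}{g_k(S_k)}.
\end{equation}
The denominator is positive almost surely.

Throughout the paper $d\ge3$ and $1\le\ell\le d-2$. We abbreviate
\[
m=d-\ell,\qquad\X=(U_1,\dots,U_\ell),\qquad S=S_\ell,\qquad g=g_\ell,\qquad\Sigma=E_1+\dots+E_\ell,
\]
so that $S$ has density $s^{\ell-1}g(s)/(\ell-1)!$. By \eqref{eq:kernel}, the \emph{conditional copula} $C^\X$ of $(U_{\ell+1},\dots,U_d)$ given $\X$ is Archimedean with generator $\psi^\X:=\psi_{[\ell]}\in\Psi_m$. Its mean $\overline C=\E\,C^\X$ is the \emph{partial copula}. Our main objects are
\[
\overline\kappa_\ell(C):=\E\,\kappa(C^\X),\qquad\overline\kappa_0(C):=\kappa(C).
\]
Here $\overline\rho_\ell(C)$ is also the pairwise Spearman's rho of $\overline C$, whereas the corresponding identity for tau fails in general \cite{SK}.

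The Clayton copula $\Cl_\theta$ has generator $(1+\theta z)_+^{-1/\theta}$, with $\Cl_0=\Pi$ the independence copula. It belongs to $\Car$ exactly for $\theta\ge-1/(d-1)$, it has $\tau(\Cl_\theta)=\theta/(\theta+2)$, and by \eqref{eq:kernel} all its conditional copulas equal $\Cl_{\theta/(1+\ell\theta)}$. Every $C\in\Car$ satisfies $C\ge\Cl_{-1/(d-1)}$ pointwise \cite[Section 4]{MN}. As generator of $\Cl_{1/\ell}$ we use
\[
\chi_\ell(t)=(1+t)^{-\ell}.
\]

\section{Concavity of Kendall's tau and Spearman's rho in the generator}\label{sec:concave}

For integrable functions $f_1,f_2,f_3$ on $(0,\infty)$ define
\[
T(f_1,f_2,f_3)=\iiint_{|a-b|<c<a+b}f_1(a)f_2(b)f_3(c)\dd a\dd b\dd c.
\]
The domain of integration consists of the side lengths of triangles, so $T$ is a symmetric trilinear form. If $\psi\in\Psi_2$ has density $f$, then
\begin{equation}\label{eq:taurho}
\tau(\psi)=1-4\int_0^\infty zf(z)^2\dd z,\qquad\rho(\psi)=1-4\,T(f,f,f).
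\end{equation}
The first formula is classical \cite[Section 5.1]{Nelsen}. For the second, let $Y_1,Y_2,Y_3$ be independent with density $f$. Then $\psi(Y_1),\psi(Y_2)$ are independent and uniform, so
\[
\int_0^1\!\!\int_0^1C_\psi(u,v)\dd u\dd v=\E\,\psi(Y_1+Y_2)=\PP(Y_3>Y_1+Y_2)=\tfrac13\big(1-T(f,f,f)\big),
\]
and $\rho$ is $12$ times this integral minus $3$.

We denote the sine transform of an integrable $\sigma$ by $\widehat\sigma(\omega)=\int_0^\infty\sigma(a)\sin(\omega a)\dd a$.

\begin{Lemma}\label{lem:polya}
Suppose that $h\ge0$ is non-increasing on $(0,\infty)$ with $0<\int h<\infty$. Then there is an integrable, almost everywhere positive function $w_h$ on $(0,\infty)$ such that
\[
T(\sigma,\sigma,h)=\int_0^\infty\widehat\sigma(\omega)^2w_h(\omega)\dd\omega
\]
for every real integrable $\sigma$. In particular, $T(\sigma,\sigma,h)\ge0$.
\end{Lemma}

\begin{proof}
Choose a measure $\nu$ on $(0,\infty)$ with $h(c)=\nu((c,\infty))$ almost everywhere. Then $H(t):=\int_t^\infty h=\int(r-t)_+\dd\nu(r)$. Set
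\[
w_h(\omega)=\frac4\pi\int\frac{1-\cos\omega r}{\omega^2}\dd\nu(r).
\]
Fej\'er's identity $(r-|t|)_+=\frac2\pi\int_0^\infty\omega^{-2}(1-\cos\omega r)\cos(\omega t)\dd\omega$ gives $\int w_h=2\int h$ and $H(|t|)=\frac12\int_0^\infty\cos(\omega t)w_h(\omega)\dd\omega$. Hence
\[
\int_{|a-b|}^{a+b}h(c)\dd c=H(|a-b|)-H(a+b)=\int_0^\infty\sin(\omega a)\sin(\omega b)w_h(\omega)\dd\omega,
\]
and the formula follows from Fubini's theorem. Finally, fix $r_0>0$ in the support of $\nu$. If $w_h(\omega)=0$, then $\omega r_0\in2\pi\mathbb Z$, so $w_h$ has at most countably many zeros.
\end{proof}

For $\psi,\chi\in\Psi_2$ with densities $f,h$ put
\[
D_\tau(\psi,\chi)=4\int_0^\infty z(f-h)^2\dd z,\qquad D_\rho(\psi,\chi)=4\,T(f-h,f-h,f+2h).
\]

\begin{theorem}\label{th:concave}
Suppose that $\kappa\in\{\tau,\rho\}$ and $\chi\in\Psi_2$.
\begin{enumerate}
\item $D_\kappa(\cdot,\chi)\ge0$ on $\Psi_2$, and $D_\kappa(\psi_n,\chi)\to0$ implies $\|\psi_n-\chi\|_\infty\to0$.
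\item If $\psi$ is a random element of $\Psi_2$ with $\E\,\psi(z)=\chi(z)$ for all $z\geq0$, then
\[
\E\,\kappa(\psi)=\kappa(\chi)-\E\,D_\kappa(\psi,\chi).
\]
\end{enumerate}
In the situation of \emph{(2)} we thus have $\E\,\kappa(\psi)\le\kappa(\chi)$, with equality only if $\psi=\chi$ almost surely. In particular, $\tau$ and $\rho$ are strictly concave on $\Psi_2$.
\end{theorem}

\begin{proof}
(1) Non-negativity is clear for $\tau$. For $\rho$, Lemma~\ref{lem:polya} applied to $f$ and to $h$ gives
\begin{equation}\label{eq:Drho}
D_\rho(\psi,\chi)\ge8\int_0^\infty\big(\widehat f-\widehat h\big)^2w_h\dd\omega.
\end{equation}
Let $D_\kappa(\psi_n,\chi)\to0$, let $f_n$ be the density of $\psi_n$ and put $\sigma_n=f_n-h$. It suffices to show that $\int\phi\,\sigma_n\to0$ for every smooth $\phi$ with compact support in $(0,\infty)$. Indeed, since $h$ is a probability density, this implies weak convergence and hence uniform convergence of the survival functions. For $\tau$ we use the Cauchy--Schwarz inequality. For $\rho$, the function $\widehat\phi$ is integrable and Fourier inversion gives $\int\phi\,\sigma_n=\frac2\pi\int\widehat\phi\,\widehat\sigma_n$. We have $|\widehat\sigma_n|\le2$, and by \eqref{eq:Drho} every subsequence has a further subsequence along which $\widehat\sigma_n\to0$ almost everywhere. Dominated convergence proves the claim.

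(2) Expanding \eqref{eq:taurho} around $h$ yields
\begin{align*}
\tau(\psi)&=\tau(\chi)-8\int_0^\infty zh\,(f-h)\dd z-D_\tau(\psi,\chi),\\
\rho(\psi)&=\rho(\chi)-12\,T(f-h,h,h)-D_\rho(\psi,\chi).
\end{align*}
Since $zh(z)\le1$, each middle term is the integral of $f-h$ against a bounded non-random function. The random probability measure with density $f$ has the measure with density $h$ as its mean, so these terms have expectation zero.
\end{proof}

\section{Mean conditional concordance in \texorpdfstring{$\Car$}{the Archimedean class}}\label{sec:bounds}

The mean of $\psi^\X$ is $\psi$, see \cite[eq.~(6.1)]{Kasper}. However, each conditional generator may be rescaled by its own factor without changing $C^\X$. We use the \emph{rescaled conditional generator}
\[
\widetilde\psi(t):=\psi^\X(St)=\frac{g((1+t)S)}{g(S)},\qquad t\ge0,
\]
whose mean does not depend on $C$.

\begin{Lemma}\label{lem:mean}
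For every $C\in\Car$ and every $t\ge0$ we have $\E\,\widetilde\psi(t)=\chi_\ell(t)$.
\end{Lemma}

\begin{proof}
By \eqref{eq:kernel} and \eqref{eq:radial},
\[
\E\,\widetilde\psi(t)=\PP(Z_d>tS)=\PP(E_d>t\Sigma)=\E\,e^{-t\Sigma}=(1+t)^{-\ell}.\qedhere
\]
\end{proof}

We can now prove the main result.

\begin{theorem}\label{th:main}
Suppose that $1\le\ell\le d-2$ and $\kappa\in\{\tau,\rho\}$. Then every $C\in\Car$ satisfies
\[
\kappa\big(\Cl_{-1/(d-\ell-1)}\big)\le\overline\kappa_\ell(C)<\kappa\big(\Cl_{1/\ell}\big),
\]
and every value in this half-open interval is attained. For Kendall's tau the bounds read
\[
-\frac1{2(d-\ell)-3}\le\overline\tau_\ell(C)<\frac1{2\ell+1}.
\]
\end{theorem}

\begin{proof}
Since $\widetilde\psi$ generates $C^\X$, Lemma~\ref{lem:mean} and Theorem~\ref{th:concave} give
\begin{equation}\label{eq:deficit}
\kappa(\Cl_{1/\ell})-\overline\kappa_\ell(C)=\E\,D_\kappa(\widetilde\psi,\chi_\ell)\ge0.
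\end{equation}
Equality would force $\widetilde\psi=\chi_\ell$ almost surely. There would then be an $s>0$ with $g(s)>0$ and $g(z)=g(s)(s/z)^\ell$ for all $z\ge s$. This is impossible because $z^{\ell-1}g(z)$ is integrable.

The lower bound holds since $C^\X$ is an $m$-dimensional Archimedean copula and so dominates $\Cl_{-1/(m-1)}$. Finally, as $\theta$ runs through $[-1/(d-1),\infty)$, the conditional Clayton parameter $\theta/(1+\ell\theta)$ runs through $[-1/(m-1),1/\ell)$. By continuity all values are attained.
\end{proof}

For $\ell=1$ the upper bound for Spearman's rho is $\rho(\Cl_1)=4\pi^2-39$ (see \cite{Nelsen}). Applied without rescaling, concavity shows that each additional conditioning variable lowers the mean concordance.

\begin{theorem}\label{th:monotone}
Suppose that $C\in\Car$, $C\ne\Pi$, and $\kappa\in\{\tau,\rho\}$. Then
\[
\kappa(C)>\overline\kappa_1(C)>\dots>\overline\kappa_{d-2}(C).
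\]
\end{theorem}

\begin{proof}
By \eqref{eq:kernel}, $\psi_{[k]}$ is the conditional survival function of $Z_d$ given $Z_1,\dots,Z_k$. Hence $\E[\psi_{[\ell]}\mid Z_1,\dots,Z_{\ell-1}]=\psi_{[\ell-1]}$, and a conditional application of Theorem~\ref{th:concave} gives $\overline\kappa_\ell(C)\le\overline\kappa_{\ell-1}(C)$.

In case of equality, $\psi_{[\ell]}=\psi_{[\ell-1]}$ almost surely, so $Z_\ell$ and $Z_d$ are conditionally independent given $Z_1,\dots,Z_{\ell-1}$. By \eqref{eq:kernel} and continuity, almost surely $\psi_{[\ell-1]}(a+b)=\psi_{[\ell-1]}(a)\psi_{[\ell-1]}(b)$ for all $a,b\geq0$. Thus $g_{\ell-1}$ is an exponential function on $[S_{\ell-1},\infty)$ almost surely. As $0$ lies in the support of $S_{\ell-1}$, it is exponential on $(0,\infty)$. Integrating $\ell-1$ times from infinity shows that $\psi$ is exponential, that is, $C=\Pi$.
\end{proof}

The expectation in Theorem~\ref{th:main} cannot be removed.

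\begin{exa}\label{ex:gumbel}
Consider the Gumbel generator $\psi(z)=\exp(-z^\alpha)$, $0<\alpha<1$, and $\ell=1$. Given $U_1=x$ we have
\[
\widetilde\psi(t)=(1+t)^{\alpha-1}\,x^{(1+t)^\alpha-1}.
\]
As $x\to1$, the conditional copula $C^x$ therefore tends to $\Cl_{1/(1-\alpha)}$ (compare the logistic model in \cite{KLS}), and $\tau(C^x)\to1/(3-2\alpha)$. This limit always exceeds $1/3$, and it tends to $1$ as $\alpha\to1$.
\end{exa}

Since tau and rho respect the pointwise order, one might expect Theorem~\ref{th:main} to reflect an inequality $\overline C\le\Cl_{1/\ell}$. The next result, proved in Appendix~\ref{app:perturb}, says that this inequality can fail at any interior point.

\begin{Prop}\label{prop:pointwise}
Suppose that $d=\ell+2$ and $(u,v)\in(0,1)^2$. Then there is a $\psi\in\Psi_\infty$ such that the partial copula of $C_\psi$ satisfies $\overline C(u,v)>\Cl_{1/\ell}(u,v)$. In particular, the upper bound in Theorem~\ref{th:main} does not extend to Blomqvist's beta.
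\end{Prop}

\section{Convergence to the upper bound}\label{sec:conv}

Within the Archimedean class, conditional copulas that do not depend on the conditioning value are characteristic of the Clayton family, see \cite{SJC} for the precise statement. The identity \eqref{eq:deficit} implies that every nearly extremal copula has this property approximately. Below, $d_{TV}$ denotes the total variation distance between the laws of two random variables.

\begin{theorem}\label{th:conv}
Suppose that $C_1,C_2,\ldots\in\Car$ and $1\le\ell\le d-2$. Let $\X_n$ and $S^{(n)}$ be the variables $\X$ and $S$ belonging to $C_n$. Then the following assertions are equivalent:
\begin{enumerate}
\item $\overline\tau_\ell(C_n)\to1/(2\ell+1)$,
\item $\overline\rho_\ell(C_n)\to\rho(\Cl_{1/\ell})$,
\item the partial copulas $\overline C_n$ converge uniformly to $\Cl_{1/\ell}$,
\item $\E\,d_\infty(C_n^{\X_n},\Cl_{1/\ell})\to0$,
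\item $d_{TV}(S^{(n)},S^{(n)}/c)\to0$ for every $c>1$.
\end{enumerate}
\end{theorem}

\begin{proof}
We compare all assertions with
\[
(\ast)\qquad\E\,\|\widetilde\psi_n-\chi_\ell\|_\infty\to0,
\]
where $\widetilde\psi_n$ is the rescaled conditional generator of $C_n$. By Theorem~\ref{th:concave}(1), for each $\varepsilon>0$ there is a $\delta>0$ such that $D_\kappa(\psi,\chi_\ell)<\delta$ implies $\|\psi-\chi_\ell\|_\infty<\varepsilon$. Together with \eqref{eq:deficit} and Markov's inequality, this shows that each of (1) and (2) implies $(\ast)$. By \eqref{eq:lip}, $(\ast)$ implies (4). Clearly (4) implies (1) and (3), and (3) implies (2).

The density of $S/c$ is $c^\ell s^{\ell-1}g(cs)/(\ell-1)!$, and $g(cs)=0$ whenever $g(s)=0$. Therefore
\[
2\,d_{TV}(S,S/c)=c^\ell\,\E\big|\widetilde\psi(c-1)-\chi_\ell(c-1)\big|.
\]
So (5) says that $\E|\widetilde\psi_n(t)-\chi_\ell(t)|\to0$ for each $t>0$. As all these functions are survival functions and $\chi_\ell$ is continuous, approximation on a finite grid shows that this is equivalent to $(\ast)$.
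\end{proof}

Clayton copulas with $\theta\to\infty$ satisfy these conditions, and for $\ell=1$ so do the Gumbel copulas of Example~\ref{ex:gumbel} with $\alpha\to0$. Convergence to $M$ is, however, not sufficient.

\begin{exa}
Let $\Theta$ be uniform on $\{n,n^2,\dots,n^n\}$ and let $C_n$ be generated by $\E e^{-\Theta z}$. With an independent copy $\Theta'$, formula \eqref{eq:taurho} gives
\[
1-\tau(C_n)=4\,\E\frac{\Theta\Theta'}{(\Theta+\Theta')^2}\le\frac5n,
\]
so $C_n\to M$. Let $\widehat\Theta$ be the integer power of $n$ nearest to $1/S=\Theta/\Sigma$ on the logarithmic scale. Since $\psi^\X(z)=\E[e^{-\Theta z}\mid\X]$,
\[
\E\sup_z\big|\psi^\X(z)-e^{-\widehat\Theta z}\big|\le\PP(\widehat\Theta\ne\Theta)\le\PP\big(|\log\Sigma|\ge\tfrac12\log n\big)\to0.
\]
By \eqref{eq:lip}, the conditional copulas converge in mean to $\Pi$.
\end{exa}

\section{The probability of strong conditional dependence}\label{sec:tail}

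Theorem~\ref{th:main} alone does not exclude that $C^\X$ is arbitrarily close to $M$ with a fixed positive probability. This section shows that the probability is exponentially small, uniformly in $C$, and identifies the exponent. Put
\[
\gamma=\frac{\ell(d-\ell)}{d-1},\qquad L_\tau(\delta)=\frac4\delta,\qquad L_\rho(\delta)=\pi\sqrt{\frac2\delta}.
\]
Lemma~\ref{lem:spread} in Appendix~\ref{app:aux} shows that $\kappa(\psi)\ge1-\delta$ requires the mass of $\psi$ to be spread over a logarithmic range of length about $L_\kappa(\delta)$ or more. We first bound the probability of such a spread.

\begin{Lemma}\label{lem:quantiles}
Suppose that $0<\eta<1/2$ and $C\in\Car$, and define random variables $A<B$ by $\widetilde\psi(A)=1-\eta$ and $\widetilde\psi(B)=\eta$. Then for every integer $L\ge1$
\[
\PP\big(\log(B/A)\ge L\big)\lesssim L\,e^{-\gamma L},
\]
where $\lesssim$ hides a constant depending only on $d$ and $\eta$.
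\end{Lemma}

\begin{proof}
We claim that for all $a,b\ge0$
\begin{equation}\label{eq:three}
\PP(B\ge e^b)\lesssim e^{-\ell b},\qquad\PP(A\le e^{-a})\lesssim e^{-ma},\qquad\PP(A\le e^{-a},\,B\ge e^b)\lesssim e^{-a-\ell b}.
\end{equation}
Since $B\ge e^b$ means $\widetilde\psi(e^b)\ge\eta$, the first bound follows from Lemma~\ref{lem:mean} and Markov's inequality.

For the second, put $t=e^{-a}$ and $V=(R-S)/S=(E_{\ell+1}+\dots+E_d)/\Sigma$. Given $(\X,R)$, the vector $(Z_{\ell+1},\dots,Z_d)$ is uniform on the simplex with coordinate sum $R-S$. Thus
\[
\PP(Z_d\le tS\mid\X,R)=1-(1-t/V)_+^{m-1}\le mt/V,
\]
and so $1-\widetilde\psi(t)\le\eta/2+\PP(V\le2mt/\eta\mid\X)$. On $\{A\le t\}$ the left-hand side is at least $\eta$. Hence $\PP(A\le t)\le(2/\eta)\,\PP(V\le2mt/\eta)$. It remains to note that
\[
\PP(V\le v)\le\PP(E_{\ell+1}\le v\Sigma,\dots,E_d\le v\Sigma)\le v^m\,\E\Sigma^m.
\]

The third event in \eqref{eq:three} is $\{S\in G\}$, where
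\[
G=\big\{s>0:\ g(s)>0,\ \ g((1+t)s)\le(1-\eta)g(s),\ \ g((1+e^b)s)\ge\eta g(s)\big\}.
\]
Fix $r>0$ and let $s_0<\dots<s_k$ be points of $G\cap[r,2r)$ with gaps at least $2rt$. Then $s_{i+1}\ge(1+t)s_i$ and $s_k\le(1+e^b)s_0$, whence
\[
\eta g(s_0)\le g(s_k)\le(1-\eta)^kg(s_0).
\]
So $k\lesssim1$, and $G\cap[r,2r)$ has Lebesgue measure $\lesssim rt$. On this set $g\le g(e^br)/\eta$. Summing over $r=2^j$, $j\in\mathbb Z$, we obtain
\[
\PP(S\in G)\lesssim t\sum_rr^\ell g(e^br)\lesssim te^{-\ell b}\sum_r\int_{e^br/2}^{e^br}s^{\ell-1}g(s)\dd s\lesssim e^{-a-\ell b}.
\]
This proves \eqref{eq:three}.

If $\log(B/A)\ge L$, then $B\ge e^L$, or $A\le e^{-L}$, or there are integers $a,b\ge0$ with $a+b=L-1$, $A\le e^{-a}$ and $B\ge e^b$. The first two events have probability $\lesssim e^{-\gamma L}$ because $\gamma\le\min(\ell,m)$. The same holds for each of the remaining $L$ events, since
\[
\max(ma,\,a+\ell b)\ge\frac{\ell-1}{d-1}\,ma+\frac m{d-1}\,(a+\ell b)=\gamma(a+b).\qedhere
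\]
\end{proof}

\begin{theorem}\label{th:tail}
Suppose that $1\le\ell\le d-2$. Then
\begin{align*}
\lim_{\delta\downarrow0}\ \delta\,\log\sup_{C\in\Car}\PP\big(\tau(C^\X)\ge1-\delta\big)&=-4\,\frac{\ell(d-\ell)}{d-1},\\
\lim_{\delta\downarrow0}\ \sqrt\delta\,\log\sup_{C\in\Car}\PP\big(\rho(C^\X)\ge1-\delta\big)&=-\sqrt2\,\pi\,\frac{\ell(d-\ell)}{d-1}.
\end{align*}
If the suprema are restricted to completely monotone generators, the same formulas hold with $\ell(d-\ell)/(d-1)$ replaced by $\ell$.
\end{theorem}

\begin{proof}
Write $L=L_\kappa(\delta)$. We have to show that the logarithm of the supremum is $-(\gamma+o(1))L$, and $-(\ell+o(1))L$ in the completely monotone case.

\emph{Upper bounds.} Let $\varepsilon\in(0,1)$ and choose $\eta$ as in Lemma~\ref{lem:spread}(2). For small $\delta$, the inequality $\kappa(\widetilde\psi)\ge1-\delta$ implies $\log(B/A)\ge(1-\varepsilon)L$. By Lemma~\ref{lem:quantiles} this has probability $\lesssim Le^{-\gamma(1-\varepsilon)L}$, uniformly in $C$. Now let $\varepsilon\to0$. A completely monotone generator lies in $\Psi_{d'}$ for every $d'\geq d$, and the law of $\kappa(\psi^\X)$ does not depend on $d'$. Since $\ell(d'-\ell)/(d'-1)\to\ell$, the upper bound for $\Psi_\infty$ follows as well.

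\emph{Lower bound for $\Psi_d$.} Put $a=\ell(L+m)/(d-1)$ and $b=(m-1)(L+m)/(d-1)$. Then $a+b=L+m$, $(m-1)a=\ell b$ and $ma=\gamma(L+m)$. Define $\psi\in\Psi_d$ by
\[
\psi(z)=\frac1N\int_{e^{-a}}^{e^b}(1+r-z)_+^{d-1}\,\frac{\mathrm dr}{r^m},\qquad N=\int_{e^{-a}}^{e^b}(1+r)^{d-1}\,\frac{\mathrm dr}{r^m}.
\]
Splitting the last integral at $r=1$ gives $N\le2^{d-1}(e^{(m-1)a}+e^{\ell b})=2^de^{(m-1)a}$. Moreover,
\[
g=\frac{(d-1)!}{(m-1)!\,N}\,G,\qquad\text{where}\quad G(s)=\int_{e^{-a}}^{e^b}\Big(1-\frac{s-1}r\Big)_+^{m-1}\frac{\mathrm dr}r.
\]
Let $1\le s\le1+e^{-a}$. Bernoulli's inequality gives $G(s)\ge a+b-(m-1)\ge L$, and convexity of $G$ gives
\[
-zG'(s+z)\le-zG'(1+z)\le\int_z^\infty(m-1)\frac z{r^2}\Big(1-\frac zr\Big)^{m-2}\dd r=1.
\]
By Lemma~\ref{lem:spread}(1), $\kappa(\psi^\X)\ge1-\delta$ whenever $1\le S\le1+e^{-a}$. This event has probability at least $e^{-a}L/N\ge2^{-d}Le^{-\gamma(L+m)}$.

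\emph{Lower bound for $\Psi_\infty$.} Take $\psi(z)=N^{-1}\int_1^{e^{L+1}}r^{\ell-1}e^{-z/r}\dd r$, where $N\le e^{\ell(L+1)}$ is the normalizing constant. Then $g=G/N$ with $G(s)=\int_1^{e^{L+1}}r^{-1}e^{-s/r}\dd r$. For $s\le1$ we again have $G(s)\ge L$ and $-zG'(s+z)\le1$. So $\kappa(\psi^\X)\ge1-\delta$ on $\{S\le1\}$, and this event has probability at least $Le^{-\ell(L+1)}/\ell!$.
\end{proof}

\section{The conditional dependence measure \texorpdfstring{$\zeta_1^{\mathbf x}$}{zeta1}}\label{sec:zeta}

For an $m$-dimensional copula $B$ and $\mathbf V\sim B$, the dependence measure of \cite{GJT} is
\[
\zeta_1(B)=3\,\E\int_0^1\big|\PP(V_m\le y\mid V_1,\dots,V_{m-1})-y\big|\dd y,
\]
and its conditional version from \cite{Kasper} is $\zeta_1^{\mathbf x}(C)=\zeta_1(C^{\mathbf x})$. In contrast to the pairwise coefficients above, it involves all remaining coordinates. It also reacts to negative dependence: for $C=\Cl_{-1/(d-1)}$ the last coordinate is a function of the others, so $\zeta_1^\X(C)=1$ almost surely. A nontrivial upper bound therefore needs an assumption such as positive dependence. Even then the Clayton copula is not extremal, as we show in Appendix~\ref{app:perturb}.

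\begin{Prop}\label{prop:zeta}
Suppose that $d=\ell+2$. Then $\E\,\zeta_1^\X(C_\psi)>\zeta_1(\Cl_{1/\ell})$ for some $\psi\in\Psi_\infty$.
\end{Prop}

We call $C_\psi\in\Car$ \emph{conditionally increasing} if $g_{d-1}$ is positive and log-convex on $(0,\infty)$. This is the characterization of the usual notion given in \cite[Theorem 2.8]{MS}, and it holds for all $\psi\in\Psi_\infty$. The next proof applies Lemma~\ref{lem:mean} to the entropy. For completely monotone generators this step amounts to a comparison with the best scale-equivariant predictive density, as in \cite{LB}. We write $H_\ell=\sum_{j=1}^\ell1/j$ and denote Euler's constant by $\gamma_{\mathrm E}$.

\begin{theorem}\label{th:zeta}
Suppose that $C\in\Car$ is conditionally increasing and $1\le\ell\le d-2$. Then
\[
\E\big[\zeta_1^\X(C)^2\big]\le\tfrac32\,(H_\ell-\log\ell-\gamma_{\mathrm E})<\frac3{4\ell}.
\]
\end{theorem}

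\begin{proof}
Let $\nu$ be the conditional law of $\psi^\X(Z_d)$ given $Z_1,\dots,Z_{d-1}$. Given $\X$, the vector $(\psi^\X(Z_j))_{j>\ell}$ has distribution function $C^\X$. In the notation of Lemma~\ref{lem:transport} this means $\zeta_1^\X(C)=3\,\E[W(\nu)\mid\X]$.

For $k\in\{\ell,d-1\}$ the survival function $\psi_{[k]}$ is convex. Let $f_k$ be its density and put $q_k=Z_df_k(Z_d)\le1$. Since $\psi^\X$ maps $(0,\infty)$ bijectively onto $(0,1)$, we have $\mathrm{KL}(\nu)=\int f_{d-1}\log(f_{d-1}/f_\ell)$. Jensen's inequality and Lemma~\ref{lem:transport} give
\[
\E\big[\zeta_1^\X(C)^2\big]\le9\,\E\,W(\nu)^2\le\tfrac32\,\E\log(q_{d-1}/q_\ell).
\]

The function $\Lambda=-\log\psi_{[d-1]}$ is concave and vanishes at $0$, so $z\Lambda'(z)\le\Lambda(z)$ and $q_{d-1}\le\Lambda(Z_d)e^{-\Lambda(Z_d)}$. As $\Lambda(Z_d)$ is standard exponential, $\E\log q_{d-1}\le-\gamma_{\mathrm E}-1$.

Next, given $\X$, compare $f_\ell$ with the probability density $z\mapsto\ell S^{-1}(1+z/S)^{-\ell-1}$. The variable $Y=Z_d/S=E_d/\Sigma$ has survival function $\chi_\ell$, so $\E\log Y=-H_{\ell-1}$ and $\E\log(1+Y)=1/\ell$. Non-negativity of relative entropy yields
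\[
\E\log q_\ell\ge\E\log\frac{\ell Y}{(1+Y)^{\ell+1}}=\log\ell-H_\ell-1.
\]
Subtracting the two estimates proves the first inequality. The second is the classical estimate $H_\ell-\log\ell-\gamma_{\mathrm E}<1/(2\ell)$.
\end{proof}

As a dimension-free bound this has the correct order.

\begin{Cor}\label{cor:zeta}
Let $\zeta^*_\ell$ be the supremum of $\E\,\zeta_1^\X(C)$ over all $d\ge\ell+2$ and all conditionally increasing $C\in\Car$. Then
\[
0.59<\frac3{\sqrt{8\pi}}\le\liminf_{\ell\to\infty}\sqrt\ell\,\zeta^*_\ell\le\sup_{\ell\ge1}\sqrt\ell\,\zeta^*_\ell\le\frac{\sqrt3}2<0.87.
\]
\end{Cor}

\begin{proof}
The upper bound follows from Theorem~\ref{th:zeta}. For the lower bound take $C=\Cl_1$ and $k=\ell+1$. Then $C^\X=\Cl_{1/k}$ is generated by the Laplace transform of a gamma variable $\Theta$ with shape $k$ and scale $1$. By the law of large numbers, the infinite sequence $(E_i/\Theta)_{i}$ determines $\Theta$. Letting $d\to\infty$, martingale convergence therefore gives
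\[
\zeta^*_\ell\ge3\int_0^1\E\big|\exp\big(-\Theta(y^{-1/k}-1)\big)-y\big|\dd y.
\]
By the central limit theorem, $\sqrt k$ times the random variable under the expectation converges in law to $|Ny\log y|$ with $N$ standard normal. Fatou's lemma yields the lower bound $3\sqrt{2/\pi}\int_0^1y|\log y|\dd y=3/\sqrt{8\pi}$.
\end{proof}

\begin{Rem}
For $\zeta_1^{\mathbf x}$ we have thus determined the order of the dimension-free bound, but not its exact value.
\end{Rem}

\appendix

\section{Auxiliary inequalities}\label{app:aux}

\begin{Lemma}\label{lem:spread}
Suppose that $\kappa\in\{\tau,\rho\}$.
\begin{enumerate}
\item If the density of $\psi\in\Psi_2$ satisfies $zf(z)\le1/L_\kappa(\delta)$ for all $z>0$, then $\kappa(\psi)\ge1-\delta$.
\item For every $\varepsilon\in(0,1)$ there are $\eta\in(0,1/2)$ and $\delta_0>0$ such that, for all $\delta\in(0,\delta_0)$ and $\psi\in\Psi_2$,
\[
\kappa(\psi)\ge1-\delta\quad\text{implies}\quad\log\frac{\varphi(\eta)}{\varphi(1-\eta)}\ge(1-\varepsilon)L_\kappa(\delta).
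\]
\end{enumerate}
\end{Lemma}

\begin{proof}
For every $c>0$, substituting $b=ae^t$ gives
\begin{equation}\label{eq:pi}
\iint_{|a-b|<c<a+b}\frac{\mathrm da\dd b}{ab}=\int_{\mathbb R}\log\frac{1+e^t}{|1-e^t|}\dd t=4\sum_{k\ge0}\frac1{(2k+1)^2}=\frac{\pi^2}2.
\end{equation}
So if $zf(z)\le1/L$, then \eqref{eq:taurho} yields $1-\tau(\psi)\le4/L$ and $1-\rho(\psi)\le2\pi^2/L^2$. This is (1).

For (2), choose $\eta$ such that $p=1-2\eta$ satisfies $p^3>1-\varepsilon$. Put $A=\varphi(1-\eta)$, $B=\varphi(\eta)$ and $\Lambda=\log(B/A)$, so that $\int_A^Bf=p$. The Cauchy--Schwarz inequality gives $p^2\le\Lambda\int zf^2$. Hence $\tau(\psi)\ge1-\delta$ implies $\Lambda\ge p^2L_\tau(\delta)$.

For $\rho$, choose $N>1$ such that the part of \eqref{eq:pi} with $a,b\in[c/N,cN]$ is at least $p\pi^2/2$. By scale invariance, $N$ depends only on $p$. Put $\Lambda'=\Lambda+2\log N+1$, $\beta=p^2/\Lambda'$ and
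\[
h(z)=\frac{\beta}{\max(z,A/N)}\,\mathbf 1_{(0,NB]}(z).
\]
Then $h$ is non-increasing, $h(z)\le\beta/z$ and $\int h=\beta\Lambda'$. Consequently $T(f,h,h)\ge p^2\beta^2\pi^2/2$ and $T(h,h,h)\le\beta^3\Lambda'\pi^2/2$. Lemma~\ref{lem:polya} gives $T(f-h,f-h,f+2h)\ge0$, which on expanding yields
\[
T(f,f,f)\ge3\,T(f,h,h)-2\,T(h,h,h)\ge\frac{\pi^2p^6}{2(\Lambda')^2}.
\]
Thus $\rho(\psi)\ge1-\delta$ implies $\Lambda\ge p^3L_\rho(\delta)-2\log N-1$, which is at least $(1-\varepsilon)L_\rho(\delta)$ for small $\delta$.
\end{proof}

The next lemma is a transport--entropy inequality for the uniform distribution. We include its short proof, which follows the duality argument of \cite{BG}.

\begin{Lemma}\label{lem:transport}
Suppose that $\nu$ is a probability measure on $[0,1]$ with relative entropy $\mathrm{KL}(\nu)$ with respect to Lebesgue measure, and put $W(\nu)=\int_0^1|\nu([0,y])-y|\dd y$. Then $6\,W(\nu)^2\le\mathrm{KL}(\nu)$.
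\end{Lemma}

\begin{proof}
Let $\phi$ be the primitive of $\operatorname{sign}(y-\nu([0,y]))$ with $\int_0^1\phi=0$. Integration by parts gives $W(\nu)=\int\phi\dd\nu$. The increasing rearrangement $\phi^*$ of $\phi$ is $1$-Lipschitz, so $y-\frac12-\phi^*(y)$ is non-decreasing with integral zero. For $t\ge0$, convexity and Chebyshev's integral inequality give
\[
\int_0^1\big(e^{t(y-1/2)}-e^{t\phi^*(y)}\big)\dd y\ge t\int_0^1e^{t\phi^*(y)}\big(y-\tfrac12-\phi^*(y)\big)\dd y\ge0.
\]
Hence $\int_0^1e^{t\phi}\le\sinh(t/2)/(t/2)\le e^{t^2/24}$. The variational formula for relative entropy yields $tW(\nu)\le\mathrm{KL}(\nu)+t^2/24$, and we take $t=12W(\nu)$.
\end{proof}

\section{Log-periodic perturbations of the Clayton copula}\label{app:perturb}

Here $d=\ell+2$, so the conditional copulas are bivariate. Fix $\omega\ge1$ and let $\langle\cdot\rangle$ denote the average in $y$ over one period $2\pi/\omega$. For sufficiently small $\varepsilon$ the function
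\[
p(\theta)=\frac1{\Gamma(\ell)}+\varepsilon\operatorname{Re}\frac{\theta^{i\omega}}{\Gamma(\ell+i\omega)}
\]
takes values in $(0,2/\Gamma(\ell))$, so that
\[
G(s):=\int_0^\infty e^{-\theta s}\theta^{\ell-1}p(\theta)\dd\theta=s^{-\ell}\big(1+\varepsilon\cos(\omega\log s)\big)
\]
is completely monotone. Let $B_y$ be the bivariate copula generated by $t\mapsto G(e^y(1+t))/G(e^y)$. Let $C_N\in\Car$ be generated by the Laplace transform of the probability density proportional to $p(\theta)/\theta$ on $[1/N,N]$.

\begin{Lemma}\label{lem:trunc}
Suppose that $\Phi$ is a $d_\infty$-continuous real function on the bivariate copulas. Then, for fixed $\omega$ and small $\varepsilon$,
\[
\lim_{N\to\infty}\E\,\Phi(C_N^\X)=\big\langle(1+\varepsilon\cos\omega y)\,\Phi(B_y)\big\rangle.
\]
\end{Lemma}

\begin{proof}
Define $G_N$ like $G$, integrating only over $[1/N,N]$. The function $g$ of $C_N$ is proportional to $G_N$. Since $\Gamma(\ell)\int_{1/N}^Np(\theta)\theta^{-1}\dd\theta=2\log N+O(1)$, the density of $\log S$ is $e^{\ell y}G_N(e^y)/(2\log N+O(1))$. The difference $G-G_N$ is non-negative and decreasing, and
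\[
s^\ell(G-G_N)(s)\le2\,\PP\big(\Sigma\notin[s/N,sN]\big).
\]
This tends to zero uniformly for $|\log s|\le\log N-\log\log N$. On the corresponding interval the density of $\log S$ is therefore $(1+\varepsilon\cos\omega y+o(1))/(2\log N)$, and the interval has probability $1-o(1)$. On it, the rescaled conditional generator given $\log S=y$ is uniformly within $o(1)$ of the generator of $B_y$. The claim follows from \eqref{eq:lip}, uniform continuity of $\Phi$ and periodicity in $y$.
\end{proof}

We now expand in $\varepsilon$. For $(u,v)\in(0,1)^2$ define $a,b>0$ by $G(e^{y+a})=uG(e^y)$ and $G(e^{y+b})=vG(e^y)$, and put $c=\log(e^a+e^b-1)$. Then
\begin{gather*}
F:=(1+\varepsilon\cos\omega y)B_y(u,v)=e^{-\ell c}\big(1+\varepsilon\cos\omega(y+c)\big),\\
\ell a=-\log u+\log\big(1+\varepsilon\cos\omega(y+a)\big)-\log(1+\varepsilon\cos\omega y),
\end{gather*}
and likewise for $b$. For fixed $\omega$ and small $\varepsilon$, the implicit function theorem shows that $a$ and $b$ are smooth in $\varepsilon$, with the first three derivatives bounded uniformly in $(y,u,v)$. The partial derivatives of $c$ with respect to $a,b$ are polynomials in $e^{a-c},e^{b-c}\in(0,1)$. Hence
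\begin{equation}\label{eq:taylor}
F=F_0+\varepsilon F_1+\varepsilon^2F_2+O_\omega(\varepsilon^3)\quad\text{uniformly in }(y,u,v).
\end{equation}
From here on, subscripts $0,1,2$ denote Taylor coefficients in $\varepsilon$. Constants in $O_\omega$ may depend on $\omega$ and $\ell$, and those in $O$ only on $\ell$. With $\alpha=e^{a_0-c_0}$ and $\beta=e^{b_0-c_0}$ we find
\begin{gather*}
\ell a_0=-\log u,\qquad\ell a_1=\cos\omega(y+a_0)-\cos\omega y,\qquad\ell a_2=-\omega a_1\sin\omega(y+a_0)+O(1),\\
c_1=\alpha a_1+\beta b_1,\qquad c_2=\alpha a_2+\beta b_2+O(1),\qquad F_0=e^{-\ell c_0}=\Cl_{1/\ell}(u,v),\\
F_1=F_0\big(\cos\omega(y+c_0)-\ell c_1\big),\qquad F_2=-F_0\big(\ell c_2+\omega c_1\sin\omega(y+c_0)\big)+O(1).
\end{gather*}
Since $\langle\sin\omega(y+r)\cos\omega(y+t)\rangle=\frac12\sin\omega(r-t)$, it follows that
\begin{equation}\label{eq:averages}
\langle F_1\rangle=0,\qquad\langle F_2\rangle=\frac{\omega F_0}{2\ell}P(\omega)+O(1),
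\end{equation}
where
\[
P(\omega)=(\alpha+\beta)\sin\omega c_0-\alpha\big(\sin\omega a_0+\sin\omega(c_0-a_0)\big)-\beta\big(\sin\omega b_0+\sin\omega(c_0-b_0)\big).
\]

\begin{proof}[Proof of Proposition~\ref{prop:pointwise}]
We have $0<a_0,b_0<c_0$, so the frequency $c_0$ in $P$ does not cancel. Thus $P$ is a non-zero, odd, almost periodic function, and $\limsup_{\omega\to\infty}P(\omega)>0$. By \eqref{eq:averages} we can fix $\omega$ with $\langle F_2\rangle>0$. By \eqref{eq:taylor} we can then fix $\varepsilon$ with $\langle F\rangle>F_0$. Lemma~\ref{lem:trunc} with $\Phi(B)=B(u,v)$ gives $\overline C_N(u,v)>\Cl_{1/\ell}(u,v)$ for large $N$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:zeta}]
For a bivariate copula $B$ put
\[
\Phi(B)=6\int_0^1\max_u\big(B(u,v)-uv\big)\dd v.
\]
This functional is continuous. The function $u\mapsto B(u,v)-uv$ vanishes at $0$ and $1$, and $\zeta_1(B)$ is three times the integral over $v$ of its total variation. Hence $\zeta_1(B)\ge\Phi(B)$, with equality if $B$ is concave in $u$.

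We have $\partial_uF_0=\alpha^{\ell+1}$, which is strictly decreasing in $u$. So $\zeta_1(\Cl_{1/\ell})=\Phi(\Cl_{1/\ell})$, and $F_0-uv$ has a unique maximizer $u_*=u_*(v)\in(0,1)$. It depends continuously on $v$ and is determined by $c_0-a_0=-(\log v)/(\ell+1)$.

For $v\in I:=[1/3,2/3]$, let $J$ be the derivative in $u$ of $F_1-uv\cos\omega y$ at $u_*$. Using $\partial_ua_0=-1/(\ell u)$, $\partial_uc_0=\alpha\,\partial_ua_0$ and $\alpha F_0/u_*=v$, we get
\[
J=\frac{\omega v}\ell\big(\sin\omega(y+c_0)-\sin\omega(y+a_0)\big)+O(1).
\]
Therefore
\[
\int_I\langle J^2\rangle\dd v=\frac{\omega^2}{\ell^2}\int_Iv^2\Big(1-\cos\frac{\omega\log v}{\ell+1}\Big)\dd v+O(\omega)=\frac{7\omega^2}{81\ell^2}+O(\omega).
\]
Let $Q>0$, depending only on $\ell$, bound $|\partial_u^2F_0(u_*,v)|$ for $v\in I$. Evaluate
\[
(1+\varepsilon\cos\omega y)\big(B_y(u,v)-uv\big)=F-uv-\varepsilon uv\cos\omega y
\]
at $u=u_*+\varepsilon J/Q$ if $v\in I$, and at $u=u_*$ otherwise. By \eqref{eq:taylor} and Taylor's formula in $u$, the shift away from $u_*$ increases the value by at least $\varepsilon^2J^2/(2Q)-O_\omega(\varepsilon^3)$. Averaging over $y$, integrating over $v$ and using \eqref{eq:averages}, we arrive at
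\[
\big\langle(1+\varepsilon\cos\omega y)\Phi(B_y)\big\rangle\ge\zeta_1(\Cl_{1/\ell})+6\varepsilon^2\Big(\frac{7\omega^2}{162\,Q\ell^2}-O(\omega)\Big)-O_\omega(\varepsilon^3).
\]
Choose first $\omega$ large and then $\varepsilon>0$ small, so that the right-hand side exceeds $\zeta_1(\Cl_{1/\ell})$. By Lemma~\ref{lem:trunc}, $\E\,\zeta_1(C_N^\X)\ge\E\,\Phi(C_N^\X)>\zeta_1(\Cl_{1/\ell})$ for large $N$.
\end{proof}

\end{document}
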